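# The Price of Decentralization in Rating Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a decentralized recommender, two users communicate only when one delivers content to the other. We study how much accuracy this costs when computation and message size are unlimited. Suppose that $n$ producers and $n$ consumers generate $m$ binary ratings per consumer, drawn independently from a probability matrix of rank $r$. A central predictor updated after every rating has mean square error $\tilde O(r/m)$. We prove that the optimal worst-case decentralized error is $\sqrt{r/m}$, up to a factor $m^{o(1)}$. This holds when $r\le m$, $\log n=m^{o(1)}$, and both $r$ and $\log n$ exceed an explicit threshold of size $m^{o(1)}$.

The lower bound holds for i.i.d. timeslots and comes from correlation among the deliveries within a slot. If deliveries are independent, a decentralized protocol that relays ratings matches the central error up to logarithmic factors, for all delivery rates. With a logistic link, the number of ratings needed per user can be superpolynomial in $r$ and $\log n$. Finally, for agnostic learning of general latent-type models on i.i.d. matchings, we show that the decentralized learning time is characterized by two-server private information retrieval.

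## 1. INTRODUCTION

Most recommender systems pool ratings at a server, which their users must trust. Isaacman, Ioannidis, Chaintreau and Martonosi [12] proposed an architecture with no server. Each user keeps a profile, and when a producer delivers an item to a consumer, these two users alone exchange information and update their profiles. Isaacman et al. showed that the limiting dynamics of a gradient method of this kind never increase the prediction error, and found the method competitive with centralized ones on Netflix data. They left open how the delivery process affects the efficiency of learning.

Behind their work is a question about the architecture itself: *can pairwise exchanges be as accurate as a server?* The same question applies to any online factorization method that stores its state per user and touches only two users per rating.

There are good reasons to expect a positive answer. A user has only $r$ parameters. Information spreads through a well-connected community in logarithmic time, and communities that rarely interact rarely need predictions about each other. This suggests that decentralization costs at most a factor polynomial in $r$ and $\log n$. We show that this is true for independent deliveries and false in the model of [12].

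Let $m$ be the average number of ratings per consumer. Our contributions are the following.

- We prove a square-root law. The optimal worst-case error is $r/m$ for centralized predictors and $\sqrt{r/m}$ for decentralized ones, both up to factors $m^{o(1)}$. The law holds for $\psi(m)\le r\le m$ and $\psi(m)\le \ln n\le m^{o(1)}$, where $\psi(m)=\exp(O(\sqrt{\ln m\ln\ln m}))$. The lower bound is our main result, and it uses no computational assumption.

- We show that the gap is due to the timing of deliveries, and not to their rates. With independent deliveries, one protocol attains error $r/m$ up to logarithmic factors, on every network and for all rates.

- We give two further separations. If deliveries repeat in bursts, the ratio between the two errors can be polynomial in $n$. With a logistic link and $\ln n\approx r$, constant error can require $r^{\Omega(\ln r/\ln\ln r)}$ ratings per user, while a server needs $O(r\ln^2 r)$.

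- For agnostic learning of general latent-type models on i.i.d. matchings, we give reductions in both directions between decentralized learning and two-server private information retrieval (PIR).

All of these results are information-theoretic. Our upper bounds, including the centralized one, use large states or exhaustive search.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 presents the hard instance and the main theorems, and Section 5 extends them. Section 6 concludes. Proofs are in the Appendix.

## 2. RELATED WORK

Centralized matrix completion attains error $\tilde O(r/m)$ under nearly uniform independent sampling [14]. Tang, Chen and Xu [18] obtain near-optimal rates when observations arrive as matchings, assuming that every pair is sampled with probability comparable to uniform. Our hard schedule is sparse and falls outside that assumption. For arbitrary sequences, Hazan, Kale and Shalev-Shwartz [11] obtain square-root regret with centralized matrix multiplicative weights.

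Lower bounds for decentralized online optimization, such as that of Qiu, Zhang and Wan [16], judge every agent on a global loss and use a network of large diameter. They are related to lower bounds for delayed feedback [20]. Here a user predicts only its own interactions, and Theorem 3 shows that a poorly connected network does not by itself slow learning. We also exploit delay, but must do so within a single low-rank matrix and with a delay of one timeslot.

Our construction takes its central cancellation from the PIR scheme of Dvir and Gopi [9]; see also the simplification in [2]. It pairs a real polynomial with a polynomial modulo a prime, as in Frankl and Wilson [10] and Alon [1]. We turn this cancellation into a bounded real matrix of low rank whose entries stay hidden even when a user receives many deliveries in a slot.

PIR was introduced in [8], and its relation to matchings and locally decodable codes is due to Katz and Trevisan [13]. Briët, Dvir and Gopi [4] derived such codes from failures of uniform convergence. One direction of Theorem 6 follows their idea.

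Our upper bounds adapt known tools. Theorem 2 makes the method of [11] local through the trace inequality of Sutter, Berta and Tomamichel [17]. Complex step sizes also appear in a recent analysis of online PCA [5]. Theorem 3 uses expander decomposition for gossip, an idea of Censor-Hillel et al. [6].

## 3. SYSTEM MODEL

We use the model of [12] with binary ratings. The letters $C$ and $c$ denote positive absolute constants.

### 3.1 Deliveries

There are $n\ge2$ producers and $n$ consumers, who are $2n$ distinct users. In timeslot $\tau$, deliveries occur on a set $A(\tau)$ of producer/consumer pairs, one at a time and in lexicographic order. We call $(A(\tau))_\tau$ the *schedule*, and write $(i_t,j_t)$ for the $t$-th delivery overall. We consider the first $T\ge n$ deliveries and set $m=T/n$.

**ASSUMPTION 1.** *The sets $A(\tau)$ are i.i.d.*

The *rate* of a pair is $\lambda_{ij}=\mathbf P((i,j)\in A(1))$. As in [12], deliveries within a slot may be correlated.

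We speak of *independent deliveries* when Assumption 1 holds and each slot contains exactly one delivery. This is the sequence produced by independent Poisson clocks on the pairs, and it allows any rate matrix up to scaling.

### 3.2 Ratings

Delivery $t$ receives a rating $y_t\in\{0,1\}$. Let $\Pi=[\pi_{ij}]\in[0,1]^{n\times n}$ be unknown, and write $\pi_t=\pi_{i_tj_t}$.

**ASSUMPTION 2.** *Given the schedule, the ratings are independent and $y_t$ has mean $\pi_t$.*

**ASSUMPTION 3.** *The rank of $\Pi$ is at most $r$.*

The model of [12] also permits correlated ratings. Our main lower bound does not need them.

### 3.3 Predictors

A predictor issues $\hat\pi_t\in[0,1]$ after learning $(i_t,j_t)$ and before learning $y_t$. It may depend on $n$, $r$, $T$ and public random bits. Its error is
$$\mathcal E=\frac1T\,\mathbb E\sum_{t=1}^T(\hat\pi_t-\pi_t)^2 .$$

A *centralized* predictor sees all earlier deliveries and ratings, including those of the current slot.

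In a *local* protocol, each user keeps a state of unlimited size. At a delivery, the two users see the slot number and each other's states. They issue the prediction, learn the rating and update their states. There is no other communication. The algorithm of [12] is local.

Our main lower bound applies to a larger class. An *assisted* predictor knows the whole schedule and all ratings from earlier slots. It also knows the earlier ratings of the current slot $\tau$ that lie in the same connected component of the graph $A(\tau)$ as the current delivery. Every local protocol is assisted, and so is a server that refreshes its model once per slot.

### 3.4 The Centralized Benchmark

The following bound is standard.

**PROPOSITION 1.** *Under Assumptions 2 and 3, a centralized predictor achieves $\mathcal E\le 5r\ln(5rm)/m$ on every schedule.*

For $r\le\min(m,n)$ this is optimal up to the logarithm. Indeed, let $r$ producers with random $0/1$ rows deliver to every consumer in every slot. Each of the first $rn$ predictions then has expected error at least $1/4$.

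## 4. THE PRICE OF DECENTRALIZATION

### 4.1 A Hard Instance

We want every slot to reveal something new about $\Pi$, yet reveal almost nothing to any one group of communicating users. This must continue for far more slots than the rank.

Fix a prime $p$ and integers $D\ge1$, $a\ge2$ and $\rho\ge1$. Put $w=pD$ and $Z=\mathbb Z_a^w$, and let $d$ be the Hamming distance on $Z$. Choose a set $S\subseteq Z$ of $k\ge1$ *topics*. For $s\in S$, define a function $u_s:S\to\mathbb F_p$ and a real polynomial $Q$ by
$$u_s(s')=1-d(s,s')^{p-1}\pmod p,\qquad Q(v)=\prod_{l=1}^{D}\Big(1-\frac{v}{pl}\Big).$$
Then $u_s(s)=1$ and $Q(0)=1$. By Fermat's little theorem, $u_s(s')=0$ unless $p$ divides $d(s,s')$. Hence
$$s'\ne s\quad\Longrightarrow\quad u_s(s')=0\ \text{ or }\ Q(d(s,s'))=0. \tag{1}$$

**Users.** Let $\Gamma$ be a vector space over $\mathbb F_p$ with $\mu\ge p$ elements. Let $X$ be the set of maps $S\to\Gamma$ of the form $\sum_s u_s\theta_s$, with $\theta_s\in\Gamma$. A *label* is a triple $(x,z,g)\in X\times Z\times\mathbb Z_\rho$. If $N$ is the dimension of the span of the $u_s$, the number of labels is
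$$n_0=\mu^Na^w\rho .$$
For $n\ge n_0$, form $\lfloor n/n_0\rfloor$ copies of a system with one producer and one consumer per label. The remaining users, at most half of all users, receive arbitrary labels and stay idle.

**Schedule.** Each slot independently draws a uniform *pattern* $(s,h)\in S\times\mathbb Z_\rho$. Within each copy, producer $(x,z,g)$ delivers to the consumers
$$(x+u_s\theta,\ z+s,\ g+h),\qquad \theta\in\Gamma\setminus\{0\}. \tag{2}$$

**Ratings.** Take a hidden sign $\sigma_{s,g,g'}(\alpha)\in\{\pm1\}$ for every $s\in S$, $g,g'\in\mathbb Z_\rho$ and $\alpha\in\Gamma$. For a producer $i$ with label $(x,z,g)$ and a consumer $j$ with label $(x',z',g')$, let
$$M_{ij}=\sum_{s\in S}\big[\sigma_{s,g,g'}(x(s))-\sigma_{s,g,g'}(x'(s))\big]\,Q\big(d(z+s,z')\big). \tag{3}$$
We take $\pi_{ij}=\frac12+\delta M_{ij}$, where $\delta\le\delta_0:=(200\,pk\ln n_0)^{-1/2}$.

**LEMMA 1.**

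*(i) $N\le(wa)^{p-1}$ and $\operatorname{rank}M\le2\rho\binom wDa^D$.*

*(ii) On a delivery of the form (2),*
$$M_{ij}=\sigma_{s,g,g+h}(x(s))-\sigma_{s,g,g+h}(x(s)+\theta).$$

*(iii) If the signs are independent and uniform, then $\max_{i,j}|M_{ij}|\le1/(2\delta_0)$ with probability at least $1-2n_0^{-10}$.*

By (ii), different patterns involve disjoint sets of signs. Within a component of a slot, a sign affects at most $2\mu$ ratings, so it stays hidden when $\mu\approx\delta^{-2}\approx k$. An error of about $1/k$ therefore persists for $\rho k$ slots, that is, for $m\approx\rho k^2$ ratings per user. By (i), the rank can be as small as $\rho m^{o(1)}$.

### 4.2 A Local Protocol

The following protocol shows that the instance above is nearly the worst possible. As in [12], users exchange profiles, and a rating is sent only to the producer concerned.

Let $R=\sqrt r$ and $\eta=\frac12\sqrt{\ln(2n)/m}$. Let $\beta(\vartheta)=\frac\pi2(\cosh(\pi\vartheta)+1)^{-1}$, which is a probability density on $\mathbb R$. A user's profile is its row of a matrix-valued function $W(\vartheta)\in\mathbb C^{2n\times2n}$, initially the identity. Write $\Sigma=\int WW^*\beta\,d\vartheta$, and let $E_{ij}$ denote the matrix units. At delivery $t$, between $i$ and $j$, the two users do the following.

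1. They compute $v_t=2R\operatorname{Re}\Sigma_{ij}/(\Sigma_{ii}+\Sigma_{jj})$ and predict the point $\hat\pi_t$ of $[0,1]$ nearest to $v_t$.
2. With $J_t=E_{ii}+E_{jj}$, they set
$$G_t=(y_t-\hat\pi_t)\big(E_{ij}+E_{ji}-\hat\pi_tJ_t/R\big),\qquad H_t=\eta G_t-4\eta^2J_t .$$
3. They update $W(\vartheta)\leftarrow\exp\big(\tfrac{1+\mathrm i\vartheta}2H_t\big)W(\vartheta)$.

Only rows $i$ and $j$ are read or changed, so the protocol is local.

### 4.3 Error Bounds

We can now state the main result.

**THEOREM 1.** *There is an absolute constant $C$ such that the following holds with $\psi(m)=\exp(C\sqrt{\ln m\ln\ln m})$. Let $m\ge16$, $\psi(m)\le r\le m$ and $\ln n\ge\psi(m)$. Then there is a schedule satisfying Assumption 1 on which every assisted predictor, and hence every local protocol, has*
$$\mathcal E\ \ge\ \frac1{\psi(m)}\sqrt{\frac rm}$$
*for some ratings satisfying Assumptions 2 and 3.*

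*Moreover, for each $\gamma\in(0,1)$ there is $C_\gamma$ such that the same conclusion holds, with the bound $m^{-\gamma}\sqrt{r/m}$, whenever $m\ge C_\gamma$, $m^\gamma\le r\le m$ and $\ln n\ge(\ln m)^{C_\gamma}$.*

Both $r$ and $\ln n$ may be $m^{o(1)}$. Thus no local protocol can guarantee an error of $\operatorname{poly}(r,\ln n)/m^{1/2+\gamma}$ for any fixed $\gamma>0$.

This remains true in the category model that motivates Assumption 3 in [12]. There, $\pi_{ij}=\langle p_i,q_j\rangle$, where $p_i$ is a distribution over content categories and $q_j$ has entries in $[0,1]$.

**COROLLARY 1.** *For large $m$ and $\ln n\ge\psi(m)$, there is a schedule satisfying Assumption 1 on which every local protocol has $\mathcal E\ge m^{-1/2-o(1)}$ for some category model with $2\lceil\psi(m)\rceil$ categories.*

The protocol of Section 4.2 matches Theorem 1 up to a factor $m^{o(1)}$ whenever $\ln n=m^{o(1)}$.

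**THEOREM 2.** *Under Assumptions 2 and 3, the protocol of Section 4.2 achieves $\mathcal E\le4\sqrt{r\ln(2n)/m}$ on every schedule.*

No choice of rates can produce such a gap on its own.

**THEOREM 3.** *There is a local protocol, depending only on $n$, $r$ and $T$, that achieves*
$$\mathcal E\le \frac{C\,(r+\ln n)\ln^2(nT)}{m}$$
*under Assumptions 2 and 3 and independent deliveries with arbitrary rates.*

This protocol relays ratings from user to user. It therefore respects the communication pattern of [12], but not its rule on disclosing ratings. Together, Theorems 1 and 3 show that for the same network and the same relative rates, synchronizing the deliveries can raise the optimal error from about $r/m$ to about $\sqrt{r/m}$.

## 5. SYSTEM EXTENSIONS

### 5.1 Networks of Polynomial Size

The networks in Theorem 1 are superpolynomial in $m$. If we drop Assumption 1 and let deliveries repeat in bursts, a gap appears with all parameters polynomially related.

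**THEOREM 4.** *Let $D\ge1$, $n=2^{40D}$, $r=3n^{3/20}$ and $m=n^{2/5}/2$. There is a random schedule of matchings on which every local protocol has $\mathcal E\ge c\,n^{-1/5}/\ln n$ for some ratings satisfying Assumptions 2 and 3.*

For these parameters, Proposition 1 gives a centralized error of $O(n^{-1/4}\ln n)$.

### 5.2 Logistic Factorization

A common alternative to Assumption 3 is to factorize the log-odds. Call $\Pi$ *logistic of rank $r$* if $\pi_{ij}=1/(1+e^{-\Theta_{ij}})$, where $\Theta$ has rank at most $r$ and $|\Theta_{ij}|\le r^{\ln r}$. For this model, nothing like Theorem 2 holds.

**THEOREM 5.** *Let $r$ be large, let $n=\lceil e^r\rceil$, and suppose that Assumption 2 holds. For logistic matrices of rank $r$, a centralized predictor achieves $\mathcal E\le1/100$ on every schedule once $m\ge Cr\ln^2r$. However, there is a schedule of i.i.d. matchings on which every local protocol has $\mathcal E\ge1/40$ for some such matrix, as long as $m\le r^{c\ln r/\ln\ln r}$.*

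### 5.3 General Latent Types

For general latent types, PIR characterizes the cost of decentralization.

A *$b$-bit type model* has $n\le2^b$ users on each side and known functions $f_{ij}:\{0,1\}^b\times\{0,1\}^b\to[0,1]$. An assignment $\chi$ of $b$-bit types to users predicts $f_{ij}(\chi_i,\chi_j)$ for the pair $(i,j)$.

In this subsection each slot is a matching, and the slots together with their ratings are i.i.d. We drop Assumptions 2 and 3, so ratings may be correlated within a slot and need not fit the model. A protocol may depend on the $f_{ij}$ and on the law of $A(1)$. Its *regret* is its expected total square loss $\mathbb E\sum_t(\hat\pi_t-y_t)^2$, minus the smallest expected loss of a fixed assignment.

Let $K(b)$ be the least $K_0$ with the following property. For every $b$-bit type model, every delivery law and every $K\ge K_0$, some local protocol has regret at most $nK/100$ over $K$ slots, whatever the law of the ratings. For a centralized predictor, $300b$ slots suffice, by (4) below.

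In two-server PIR, both servers hold a database $B\in\{0,1\}^k$. A client sends one query to each server, and must recover any chosen bit $B_s$ from their deterministic answers with probability at least $9/10$. The law of each single query must not depend on $s$. Let $\kappa(b)$ be the largest $k$ for which this is possible with $b$-bit queries and answers.

**THEOREM 6.** *There is an absolute integer $C$ such that, for all $b\ge1$,*
$$\kappa(b)<K(4b)\qquad\text{and}\qquad K(b)\le C\,\kappa(Cb).$$

The scheme of [9] therefore gives $K(b)\ge b^{\Omega(\log b/\log\log b)}$. In the other direction, $K(b)=2^{o(b)}$ holds if and only if two-server PIR needs $\omega(\log k)$ bits of communication. For comparison, the lower bound of Wehner and de Wolf [19] is $(5-o(1))\log_2 k$.

## 6. CONCLUSIONS

Pairwise exchanges lose only logarithmic factors when deliveries are independent. When deliveries are synchronized, they can turn an error of $r/m$ into its square root, however much users store, compute or send.

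Two questions remain open. Theorem 1 needs the rank to grow, and we do not know whether a similar gap exists at constant rank with $\ln n=m^{o(1)}$. We also do not know whether the rate of Theorem 3 is achievable by a protocol that exchanges only short profiles.

# APPENDIX

## A. PROOF OF PROPOSITION 1

A matrix of rank at most $r$ with entries in $[-1,1]$ can be written as $UV^{\mathsf T}$ with $U,V\in[-1,1]^{n\times r}$. To see this, take a rank factorization and choose a square submatrix of $U$ of maximal absolute determinant. Change basis so that this submatrix is the identity. Cramer's rule then bounds the entries of $U$ by 1, and the entries of $V$ are entries of the original matrix. Pad with zero columns if needed.

For an integer $q$, let $\mathcal Q_q$ consist of the products $UV^{\mathsf T}$, clipped to $[0,1]$, whose factors have entries that are multiples of $1/q$ in $[-1,1]$. Each user has $(2q+1)^r$ possible rows. Some member of $\mathcal Q_q$ is within $r/q$ of $\Pi$ in every entry.

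For square loss on $[0,1]$, exponential weights over a finite set $\mathcal Q$ of experts guarantees, on every sequence [7, Section 3.3],
$$\sum_t(\hat\pi_t-y_t)^2\le\min_{F\in\mathcal Q}\sum_t(F_t-y_t)^2+2\ln|\mathcal Q|. \tag{4}$$
Here $F_t=F_{i_tj_t}$. Under Assumption 2, any prediction $v$ made before seeing $y_t$ satisfies
$$\mathbb E(v-y_t)^2=\mathbb E(v-\pi_t)^2+\mathbb E\,\pi_t(1-\pi_t). \tag{5}$$
Taking $q=\lceil rm\rceil$ gives $\mathcal E\le m^{-2}+4r\ln(5rm)/m\le 5r\ln(5rm)/m$. □

## B. PROOF OF THEOREM 1

**Proof of Lemma 1.** (i) For fixed $z_0$, the distance $d(z_0,z)$ is a sum of functions of single coordinates of $z$. A polynomial of degree $e\le w$ in this distance is therefore a sum of functions of $e$ coordinates each. Over any field, such sums form a space of dimension at most $\binom wea^e$. Taking $e=p-1$ bounds $N$.

Write $M=M'-M''$, according to the two signs in the bracket of (3). A row of $M'$ does not depend on $x'$. For each value of $g'$, it lies, as a function of $z'$, in the real space above with $e=D$. Hence $\operatorname{rank}M'\le\rho\binom wDa^D$. Since $d(z+s,z')=d(z,z'-s)$, the same argument applies to the columns of $M''$.

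(ii) On the delivery (2), the term of (3) with index $s'$ has $x'(s')=x(s')+u_s(s')\theta$ and the factor $Q(d(s',s))$. By (1), this term vanishes for $s'\neq s$. The term with $s'=s$ is the stated expression.

(iii) First, $|Q(v)|\le1$ on $[0,w]$. Indeed, if $v/p\in[l,l+1]$ for an integer $0\le l<D$, then $|Q(v)|\le l!\,(D-l)!/D!\le1$. So (3) is a sum of $k$ independent centered terms in $[-2,2]$. Hoeffding's inequality gives
$$\mathbf P\big(|M_{ij}|>1/(2\delta_0)\big)\le2\exp\big(-1/(32k\delta_0^2)\big)\le2n_0^{-12}.$$
Take a union bound over the $n_0^2$ pairs of labels. □

We also need a standard two-point bound.

**LEMMA 2.** *Let $\delta\le1/20$ and let $\sigma$ be a uniform sign. Suppose that, given $\sigma$, a predictor observes independent bits with means in $[\frac12-2\delta,\frac12+2\delta]$. Suppose that flipping $\sigma$ changes at most $\delta^{-2}/50$ of these means, each by $2\delta$, and changes the target by $2\delta$. Then the expected square error is at least $\delta^2/2$.*

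PROOF. Each affected bit contributes at most $(2\delta)^2/0.24\le17\delta^2$ to the Kullback–Leibler divergence between the two laws of the observations. By Pinsker's inequality, their total variation distance is at most $\sqrt{0.17}<1/2$. The square errors of any prediction against the two targets sum to at least $2\delta^2$. The expected error is therefore at least $\frac12\cdot2\delta^2\cdot(1-\frac12)$. □

**LEMMA 3.** *In the instance of Section 4.1, suppose that $n\ge n_0$, $k<\mu\le pk$, $\rho k^2\ge2m$ and $\delta_0/n_0\le\delta\le\delta_0$. For every assisted predictor there are signs with $\max|M_{ij}|\le1/(2\delta_0)$ for which $\mathcal E\ge\delta^2/8$.*

PROOF. Note that $n_0\ge8$, $pk\le n_0$ and $\delta_0\le1/20$. Draw the signs independently and uniformly. By Lemma 1(ii), every delivered pair has $|\pi_{ij}-\frac12|\le2\delta$, so the ratings are well defined for all choices of signs.

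All slots have the same number of deliveries, and this number is at least $(\mu-1)n/2\ge kn/2$. The first $T$ deliveries thus lie in the first $\rho k$ slots. Call a slot *fresh* if its pattern has not occurred before. Each of these slots is fresh with probability at least $(1-1/(\rho k))^{\rho k-1}\ge1/e$.

Condition on the schedule and the public random bits, and consider a delivery (2) in a fresh slot. Condition also on all signs except $\sigma=\sigma_{s,g,g+h}(x(s))$. Since $\theta\neq0$, Lemma 1(ii) shows that flipping $\sigma$ changes the target by $2\delta$. Ratings in earlier slots do not depend on $\sigma$, because those slots have other patterns.

The component of the delivery is contained in the set of producers $(x+u_s\theta',z,g)$ and consumers $(x+u_s\theta',z+s,g+h)$ of one copy, with $\theta'\in\Gamma$. Since $u_s(s)=1$, the map $x+u_s\theta'$ takes the value $x(s)+\theta'$ at $s$. So the only ratings in the component that depend on $\sigma$ involve the producer or the consumer with $\theta'=0$. These two users have no delivery between them. Hence flipping $\sigma$ changes at most $2\mu\le\delta^{-2}/50$ means, each by $2\delta$, and Lemma 2 applies.

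Averaged over the signs, the error is therefore at least $\delta^2/(2e)$. Signs that violate the bound on $M$ contribute at most $2n_0^{-10}$ to this average, by Lemma 1(iii). This is at most $\delta^2/20$, since $\delta^2\ge1/(200n_0^4)$ and $n_0\ge8$. The claim follows because $\frac1{2e}-\frac1{20}>\frac18$. □

**Choice of parameters.** Suppose that $p$ and $w=pD$ satisfy
$$16\le m\le w^w,\qquad 4w^{2D}\le r\le m,\qquad \ln n\ge2w^{2p}. \tag{6}$$
Set
$$a=w,\qquad \rho=\lfloor r/(4w^{2D})\rfloor,\qquad k=\lceil\sqrt{2m/\rho}\,\rceil,$$
and let $\mu$ be the least power of $p$ exceeding $k$.

Then $\rho\ge r/(8w^{2D})$ and $k\le3\sqrt{m/\rho}\le m\le|Z|$. By Lemma 1(i), $\operatorname{rank}\Pi\le1+2\rho w^{2D}\le r$, and
$$\ln n_0\le w^{2p-2}\ln(pm)+w\ln w+\ln m\le w^{2p}+2w^2\le2w^{2p}\le\ln n .$$
Lemma 3 with $\delta=\delta_0$ now gives a matrix $\Pi\in[0,1]^{n\times n}$ for which
$$\mathcal E\ge\frac1{1600\,pk\ln n_0}\ge\frac{\sqrt{r/m}}{30000\,w^{2p+D+1}}. \tag{7}$$

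For the first statement of the theorem, let $D\ge2$ be least with $D^{2D^2}\ge m$, and choose a prime $p\in[D,2D]$. Then $w^w\ge m$ and $D\ln D=O(\sqrt{\ln m\ln\ln m})$. Each of $4w^{2D}$, $2w^{2p}$ and $30000\,w^{2p+D+1}$ is $\exp(O(D\ln D))$, and hence at most $\psi(m)$ for a suitable $C$. So (6) holds and (7) gives the claim.

For the second statement, fix a prime $p>4/\gamma$, and let $w$ be the least multiple of $p$ with $w^w\ge m$. As $m\to\infty$, we have $w\le\ln m$ and $w^{2D}=m^{2/p+o(1)}$. Again (6) holds and (7) gives the claim. □

**Proof of Corollary 1.** Take $r=\lceil\psi(m)\rceil$ and the first choice of parameters above. Since $r\le m\le n_0$, Lemma 3 applies with $\delta=\delta_0/r$. This divides the bound (7) by $r^2=m^{o(1)}$. By Appendix A, $2\delta_0M=UV^{\mathsf T}$ with $U,V\in[-1,1]^{n\times r}$. Then
$$\frac12+\delta M_{ij}=\sum_{f=1}^r\ \sum_{\varepsilon=\pm1}\frac{1+\varepsilon U_{if}}{2r}\cdot\frac{1+\varepsilon V_{jf}}2 ,$$
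which is a category model with $2r$ categories. □

## C. PROOF OF THEOREM 2

We use two published facts. The first is [17, Corollary 3.3] for the Frobenius norm, combined with Jensen's inequality. For Hermitian matrices $H_1,\dots,H_T$,
$$\operatorname{tr}\exp\Big(\sum_tH_t\Big)\le\int\Big\|e^{\frac{1+\mathrm i\vartheta}2H_T}\cdots e^{\frac{1+\mathrm i\vartheta}2H_1}\Big\|_F^2\,\beta(\vartheta)\,d\vartheta. \tag{8}$$

The second is that a matrix of rank at most $r$ with entries in $[-1,1]$ has max-norm at most $\sqrt r$ [15]. Equivalently, there are unit vectors $\xi_i,\xi_j$, one per user, with $\pi_{ij}=R\langle\xi_i,\xi_j\rangle$. Let $\Xi$ be their Gram matrix, which has trace $2n$.

We may assume $\eta\le1/4$, since otherwise the claimed bound exceeds 1. We have $\|G_t\|\le2$, and $G_t$ is supported on the range of $J_t$. The inequality $e^{x-x^2}\le1+x$ for $|x|\le1/2$ gives $e^{H_t}\preceq I+\eta G_t$.

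Let $\Sigma$ and $\Sigma'$ be the values before and after delivery $t$. Then
$$\operatorname{tr}\Sigma'=\operatorname{tr}(e^{H_t}\Sigma)\le\operatorname{tr}\Sigma+\frac\eta R(\Sigma_{ii}+\Sigma_{jj})(y_t-\hat\pi_t)(v_t-\hat\pi_t)\le\operatorname{tr}\Sigma .$$
The last step holds because $\hat\pi_t$ is the projection of $v_t$ onto $[0,1]$.

The right side of (8) is the final value of $\operatorname{tr}\Sigma$, so it is at most $2n$. Hence $\sum_tH_t\preceq\ln(2n)I$. Taking the inner product with $\Xi$ gives
$$\frac{2\eta}R\sum_t(y_t-\hat\pi_t)(\pi_t-\hat\pi_t)-8\eta^2T\le2n\ln(2n).$$
The sum has expectation $T\mathcal E$. Thus $\mathcal E\le R\big(\ln(2n)/(\eta m)+4\eta\big)=4\sqrt{r\ln(2n)/m}$. □

## D. PROOF OF THEOREM 3

The next lemma is also used in Appendix F.

**LEMMA 4.** *Suppose that the slots are i.i.d. matchings, and let $\phi>0$. There is a partition of the users into clusters, depending only on $\phi$ and the rates, with two properties.*

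*(i) Pairs that join different clusters have total rate at most $2n\phi\log_2(2n)$.*

*(ii) Suppose that users relay all they know. In any window of $K$ slots, with probability at least $1-(2n)^3e^{-\phi K/2}$, what each user knows at the start reaches its whole cluster by the end.*

PROOF. Start with a single cluster. Split a cluster whenever it has a cut whose total rate is less than $\phi$ times the size of the smaller side, and charge this rate evenly to that side. Each user is charged at most $\phi$ on at most $\log_2(2n)$ occasions. This proves (i).

Fix a source in a final cluster of size $N'$, and count only relays inside the cluster. Suppose that $x<N'$ members are informed, and put $x_*=\min(x,N'-x)$. The number $\Delta$ informed in the next slot satisfies $\mathbb E\Delta\ge\phi x_*$. Also $\Delta\le x_*$, because the slot is a matching. The potential $\Phi=(N'-x)/x$ is multiplied by
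$$\frac{1-\Delta/(N'-x)}{1+\Delta/x}\le1-\frac{\Delta}{2x_*}.$$
Its expectation thus shrinks by a factor of at most $1-\phi/2$ per slot. Initially $\Phi\le2n$, and $\Phi\ge1/(2n)$ until everyone is informed. Markov's inequality and a union bound over sources prove (ii). □

We may assume $r\le n$. Let $\mathcal Q=\mathcal Q_{rT^2}$, as in Appendix A. Replacing $\Pi$ by a nearest member of $\mathcal Q$ changes each entry by at most $T^{-2}$, and changes the law of all the ratings by at most $1/T$ in total variation. This changes $\mathcal E$ by $O(1/T)$, so we assume $\Pi\in\mathcal Q$. Put
$$L=(2rT^2+1)^r,\qquad \ell=\ln(2nLT)=O(r\ln(nT)).$$

**The protocol.** Users relay all they know. The first four predictions are arbitrary. For each $s=1,2,4,\dots$ with $4s<T$, the users proceed as follows.

For a set $\mathcal C$ of users, let $P_v(\mathcal C)$ be the set of deliveries inside $\mathcal C$ whose ratings user $v$ knows after delivery $2s$. User $v$ selects $F^v\in\mathcal Q$ such that, for every nonempty $\mathcal C$ and every $F\in\mathcal Q$,
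$$\sum_{t\in P_v(\mathcal C)}(y_t-F^v_t)(F_t-F^v_t)\le\frac14\sum_{t\in P_v(\mathcal C)}(F_t-F^v_t)^2+|\mathcal C|\ell . \tag{9}$$
If no such matrix exists, $F^v$ is arbitrary. During deliveries $4s<t\le8s$, each consumer runs exponential weights over the at most $2n$ matrices $F^v$ that reached it by delivery $4s$, including its own.

**Analysis.** Fix $s$, and apply Lemma 4 with $\phi=(2/s)\ln(8n^3T)$. The clusters are used only in the analysis. We define three events.

First, relaying within clusters succeeds in both windows $(s,2s]$ and $(2s,3s]$. This fails with probability at most $2/T$.

Second, $\Pi$ satisfies (9) in place of $F^v$, for every $v$. The sets $P_v(\mathcal C)$ depend only on the schedule. Conditioning on it, Hoeffding's lemma bounds the failure probability for a given $v$, $\mathcal C$ and $F$ by $e^{-2|\mathcal C|\ell}$. There are at most $(2nL)^{l}$ choices of a set $\mathcal C$ of size $l$ together with a restriction of $F$ to it. A union bound gives failure probability at most $1/T$.

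Third, for every cluster $\mathcal C$ and every $F\in\mathcal Q$,
$$\sum_{t\le s:\ i_t,j_t\in\mathcal C}(F_t-\pi_t)^2\ge\frac s2\,e_{\mathcal C}(F)-2|\mathcal C|\ell,\qquad\text{where }\ e_{\mathcal C}(F)=\sum_{i,j\in\mathcal C}\lambda_{ij}(F_{ij}-\pi_{ij})^2 .$$
Any random variable $Y\in[0,1]$ has $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$. So each such inequality fails with probability at most $e^{-2|\mathcal C|\ell}$, and the same union bound gives $1/T$.

Suppose that all three events hold. Fix one user $v$ in each cluster $\mathcal C$. By the second event, both $F^v$ and $\Pi$ satisfy (9). Add (9) for $F^v$ tested against $\Pi$ to (9) for $\Pi$ tested against $F^v$. This gives
$$\sum_{t\in P_v(\mathcal C)}(F^v_t-\pi_t)^2\le4|\mathcal C|\ell .$$
By the first event, $P_v(\mathcal C)$ contains all deliveries $t\le s$ inside $\mathcal C$. The third event then yields $e_{\mathcal C}(F^v)\le12|\mathcal C|\ell/s$. Moreover, every consumer in $\mathcal C$ has $F^v$ among its experts.

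The three events depend only on the first $4s$ deliveries. By (4), (5) and Lemma 4(i), the conditional expected error summed over $4s<t\le\min(8s,T)$ is at most
$$2n\ln(2n)+4s\Big(\frac{24n\ell}s+2n\phi\log_2(2n)\Big)=O\big(n(r+\ln n)\ln(nT)\big).$$
Failure of the events adds at most 4 in expectation. Sum over the at most $\log_2T$ values of $s$ and divide by $T$. □

## E. PROOFS OF THEOREMS 4 AND 5

**Theorem 4.** In Section 4.1, take $p=\mu=2$, $a=16$, $\rho=1$, $S=Z$ and $\delta=\delta_0$. Then $k=256^D=n^{1/5}$. By Lemma 1(i), $n_0\le2^{32D}k=n$ and $\operatorname{rank}\Pi\le1+2\cdot64^D\le r$.

Each pattern is now a matching. Repeat each drawn pattern for a burst of $k$ consecutive slots. Since $m=k^2/2$, the first $T$ deliveries lie in the first $k$ bursts, each of which is fresh with probability at least $1/e$.

During a burst, two matched users hear only from each other. In a fresh burst, their information about the sign in the proof of Lemma 3 thus consists of at most $k\le\delta^{-2}/50$ ratings. Lemma 2 applies, and the last paragraph of the proof of Lemma 3 gives $\mathcal E\ge\delta_0^2/8\ge1/(3200\,k\ln n)$. □

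**Theorem 5.** For the upper bound, apply Appendix A to $\Theta/r^{\ln r}$ with $q=\lceil r^{1+\ln r}m\rceil$. The logistic function is 1-Lipschitz, so $\mathcal E\le5r\ln(5r^{1+\ln r}m)/m$. This is at most $1/100$ for $m\ge Cr\ln^2r$.

For the lower bound, let $D$ be largest with $2(2D^2)^{4D}\le r$, so that $D=\Theta(\ln r/\ln\ln r)$. Choose a prime $p\in[D,2D]$, and take $a=w$, $\Gamma=\mathbb F_p$, $\rho=1$ and $S=Z$. Then
$$k=w^w=r^{\Omega(\ln r/\ln\ln r)},\qquad \operatorname{rank}M\le2w^{2D}\le r,\qquad \ln n_0\le2w^{2p}\le r .$$
Also $|M_{ij}|\le2k\le r^{\ln r}$, so we may take $M$ as the matrix of log-odds. In (2), keep only $\theta=1$, so that every slot is a matching.

If $m\le k/2$, all $T$ deliveries lie in the first $k$ slots, each of which is fresh with probability at least $1/e$. Draw the signs uniformly. In a fresh slot, the two signs in Lemma 1(ii) are independent of everything the two users know. The conditional variance of $\pi_t$ is therefore $\frac18\tanh^2(1)$. Hence some choice of signs gives $\mathcal E\ge\tanh^2(1)/(8e)>1/40$. □

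## F. PROOF OF THEOREM 6

**From retrieval to a hard model.** Take a PIR scheme with $b$-bit messages for $k=\kappa(b)$ bits, indexed by $\mathbb Z_k$. The answers to all possible queries determine the database, so $k\le2b2^b\le2^{2b}$. Let $P_1,P_2$ be the laws of the two queries.

Make $\lceil2^bP_1(q)\rceil$ copies of each query $q$ to the first server. A producer is such a copy together with a tag $z\in\mathbb Z_k$. Define consumers in the same way from $P_2$. Add idle users so that each side has $n=2^{b+1}k\le2^{4b}$ users.

For an index $s$, let $\nu_s$ be the joint law of the two queries, with a uniformly chosen copy of each. Its row and column sums are at most $2^{-b}$. So $2^b\nu_s$ is doubly substochastic, and is therefore the mean of a random matching.

A slot draws a uniform $s$ and then such a matching. For every $z$, it uses this matching between the producers with tag $z$ and the consumers with tag $z+s$. For each $s$, the expected size of the slot is $n/2$. All ratings in the slot equal the database bit $B_s$.

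A pair $(i,j)$ determines $s$ and both queries. Let $f_{ij}(\alpha,\alpha')$ be the probability that the client outputs 1 on answers $\alpha,\alpha'$, conditioned on this index and these queries. Give each user, as its type, the server's answer to its query. Since $(f_{ij}-B_s)^2\le|f_{ij}-B_s|$, this assignment has expected loss at most $n/20$ per slot.

Now let $B$ be uniform, and run any local protocol for $K=k$ slots. In a fresh slot, $B_s$ is independent of what a matched pair knows, so each prediction has expected loss at least $1/4$. Slot $\tau$ is fresh with probability at least $1-(\tau-1)/k$, so at least half of the slots are fresh in expectation. For some $B$, the regret is therefore at least $nK(\frac1{16}-\frac1{20})>nK/100$. Hence $K(4b)>\kappa(b)$.

**From limits on retrieval to a protocol.** Let $\varepsilon=1/1000$, and apply Lemma 4 with $\phi=\varepsilon/(2\log_2(2n))$. Deliveries between clusters then have total rate at most $\varepsilon n$. For an assignment $\chi$ and a slot $\omega$ with its ratings, let $g_\chi(\omega)\in[0,1]$ be the loss of $\chi$ on the deliveries inside clusters, divided by $n$.

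We use the following uniform convergence theorem [3]. There are $\zeta,C'>0$, depending only on $\varepsilon$, with this property. If a finite class of $[0,1]$-valued functions has fat-shattering dimension $k$ at margin $\zeta$, then with at least $C'(k+1)$ i.i.d. samples, the largest deviation between empirical and true means has expectation at most $\varepsilon$.

Let $k$ be this dimension for the class $\{g_\chi\}$. By definition, there are slots $\omega_1,\dots,\omega_k$ and levels $v_1,\dots,v_k$ such that every $B\in\{0,1\}^k$ has an assignment $\chi^B$ with
$$g_{\chi^B}(\omega_s)\ge v_s+\zeta\ \text{ if }B_s=1,\qquad g_{\chi^B}(\omega_s)\le v_s-\zeta\ \text{ if }B_s=0 .$$

This yields a PIR scheme for $k$ bits. To retrieve $B_s$, the client extends the matching of $\omega_s$ to a perfect matching and picks a uniform pair $(i,j)$ from it. It asks the first server for $\chi^B_i$ and the second for $\chi^B_j$. Each query is uniform, whatever $s$ is.

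The client computes the loss on this pair, counting zero unless the pair is a delivery of $\omega_s$ inside a cluster. The result lies in $[0,1]$ and has mean $g_{\chi^B}(\omega_s)$. The client averages $\lceil2/\zeta^2\rceil$ independent parallel repetitions and compares the average with $v_s$. By Hoeffding's inequality, it errs with probability at most $e^{-4}<1/10$. Thus $k\le\kappa(Cb)$.

The local protocol is as follows. Let $K'=\lfloor\varepsilon K\rfloor$. Users record ratings during the first $K'$ slots and relay them during the next $K'$. Each user then computes the lexicographically first assignment of types to its cluster that minimizes the loss on the recorded ratings inside the cluster. It predicts with this assignment from then on. Predictions between clusters are arbitrary.

Suppose that $K\ge C(k+b^2)$ for a large enough $C$. By Lemma 4, relaying fails with probability at most $\varepsilon$. When it succeeds, the members of each cluster agree, and the assignments of all clusters together minimize the empirical mean of $g_\chi$. The regret divided by $nK$ is then at most the sum of four terms:

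- $2\varepsilon$ for the first $2K'$ slots;
- $\varepsilon$ for deliveries between clusters;
- $\varepsilon$ for failed relaying;
- $2\varepsilon$ for the estimation error.

This sum is below $1/100$. Finally, the basic square-root scheme of [8] gives $\kappa(b)\ge b^2$. Hence $K(b)\le C\kappa(Cb)$, after enlarging $C$. □
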